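# Approximation Rates for Support Vector Machines with a Fixed Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a Gaussian kernel of fixed width has a positive approximation exponent for the hinge loss. For noise-free distributions with semialgebraic classes we show that this happens if and only if the label is the sign of a single polynomial. More precisely, let $a(\cdot)$ be the approximation error function. In the plane, $-\log a(e^{-t})$ has exactly one of the orders $t$, $t/\sqrt{\log t}$ and $\sqrt t$, and the decision boundary tells which. In every dimension we characterize the two extreme orders and find the exact gaps next to them. A fourth order, $t^{2/3}$, appears in dimension three. Finally, we show that these orders govern the margin of a random sample, and that the hard margin SVM learns all these distributions at rate $n^{-1}$ up to logarithms.

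## 1 Introduction

Let $X$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, let $Y:=\{-1,1\}$, and let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $X\times Y$. A function $f:X\to\mathbb R$ is judged by its risk $\mathcal R_P(f):=P(\operatorname{sign}f(x)\ne y)$. We write $\mathcal R_{l,P}(f)$ and $\mathcal R_{l,T}(f)$ for the true and the empirical mean of the hinge loss $l(y,f(x)):=\max\{0,1-yf(x)\}$, and $\mathcal R_{l,P}$ for the smallest possible hinge risk.

Given a reproducing kernel Hilbert space (RKHS) $H$ and $\lambda>0$, the support vector machine (SVM) returns the minimizer $f_{T,\lambda}$ of $\lambda\|f\|_H^2+\mathcal R_{l,T}(f)$. Replacing $T$ by $P$ defines $f_{P,\lambda}$ and the *approximation error function*
$$a(\lambda):=\lambda\|f_{P,\lambda}\|_H^2+\mathcal R_{l,P}(f_{P,\lambda})-\mathcal R_{l,P}.$$
Steinwart and Scovel [1] proved polynomial learning rates for $\lambda_n=n^{-\alpha}$ in terms of a complexity exponent of $H$, a noise exponent of $P$, and the following third exponent.

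**Definition 1.** *$H$ approximates $P$ with exponent $\beta$ if $a(\lambda)\le C\lambda^\beta$ for some $C$ and all $\lambda>0$.*

From now on $H$ is the RKHS of the Gaussian kernel $\exp(-\sigma^2|x-x'|^2)$ with a *fixed* $\sigma>0$. This space has arbitrarily small complexity exponents, and noise-free distributions have the best noise exponent. Whether [1] gives a rate therefore depends only on whether some $\beta>0$ is available.

For the least squares loss, polynomial approximation by $H$ forces the target to be $C^\infty$ [2]. Accordingly, the theory of Gaussian SVMs lets the width shrink with $n$ (see [3, 4, 5]). Without noise, however, the hinge loss only asks for the right sign and a margin, and $\beta>0$ is possible if some element of $H$ separates the classes [6]. It does not seem to have been asked whether a polynomial rate can also come from functions that only nearly separate them, or what takes its place otherwise.

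We answer these questions for classes described by finitely many polynomial inequalities. The answer depends on algebra rather than smoothness. A boundary with a cusp can have $\beta>0$, while an analytic oval can fail to have it.

Section 2 states the results and relates them to earlier work, and Section 3 collects the tools. The two theorems are proved in Sections 4 and 5. The appendix contains the proof of a geometric lemma.

## 2 Definitions and Results

We assume throughout that $P_X$ has a Lebesgue density bounded away from $0$ and $\infty$, and that $y=s(x)$, where
$$s(x)=\vartheta\big(\operatorname{sign}g_1(x),\dots,\operatorname{sign}g_J(x)\big)\tag{1}$$
for non-zero real polynomials $g_j$ and a $Y$-valued function $\vartheta$. Both classes are assumed to have positive volume. The Bayes risk and $\mathcal R_{l,P}$ are then zero.

We need three properties of $s$. Recall that a *Nash function* is a real analytic function that is algebraic over the polynomials.

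**Definition 2.** *We call $s$* polynomial *if $s=\operatorname{sign}g$ a.e. on $X$ for a polynomial $g\neq0$. We call $s$* locally Nash *if every point of $X$ is the centre of an open ball $U$ with a Nash function $h\not\equiv0$ such that $s=\operatorname{sign}h$ a.e. on $U\cap X$.*

**Definition 3.** *We say that $s$* has a corner *if there is a real analytic map $\psi$ from a neighbourhood of $0\in\mathbb R^d$ into $X$, whose Jacobian determinant does not vanish identically near $0$, such that for almost all $z$ near $0$*
$$\prod_{e_1,e_2=\pm1}s\big(\psi(e_1z_1,e_2z_2,z_3,\dots,z_d)\big)=-1.\tag{2}$$

Thus at a corner three of four quadrants carry the same label. The map $\psi$ may be singular at $0$.

Constants $c,C>0$ may change from line to line, and may depend on $P$ and $\sigma$. As in [1], $\preceq$ and $\sim$ denote inequality and equality up to such constants, here always for large arguments. We put
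$$A(t):=-\log a(e^{-t}),$$
so that a positive exponent exists if and only if $A(t)\succeq t$. Our main result is the following.

**Theorem 1.** *Under the above assumptions the following hold.*

1. *If $s$ is polynomial then $A(t)\sim t$. Otherwise $A(t)\preceq t/\sqrt{\log t}$. In particular, $H$ approximates $P$ with a positive exponent if and only if $s$ is polynomial.*
2. *If $s$ is locally Nash but not polynomial then $A(t)\sim t/\sqrt{\log t}$.*
3. *If $s$ has a corner then $A(t)\sim\sqrt t$. Otherwise $A(t)\succeq t^{2/3}$.*
4. *If $d=2$, every $s$ without a corner is locally Nash, so that exactly one of the three orders above occurs. For every $d\ge3$ there is an $s$ with $A(t)\sim t^{2/3}$.*

*Example 1 (Three planar problems).* The label $\operatorname{sign}(x_1^3-x_2^2)$ has a cusp, but it is polynomial. A triangle inside $X$ has a corner.

For the middle case let $G(u,v):=u^3-u/4-v^2$. The curve $G=0$ consists of an oval over $-1/2\le u\le0$ and an unbounded branch over $u\ge1/2$. Let $s_0$ be $1$ inside the oval and $-1$ elsewhere. Since $s_0=\operatorname{sign}G$ a.e. for $u<1/2$ and $s_0=-1$ for $u>0$, it is locally Nash. It is not polynomial on the unit disc. Indeed, a polynomial that changes sign across the oval contains the irreducible factor $G$ to an odd power, and so it also changes sign across the other branch. Hence
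$$a(\lambda)=\lambda^{\Theta(1/\sqrt{\log\log(1/\lambda)})}.$$
The exponent is destroyed by a branch along which the labels do not change at all.

*Example 2 (A cone).* For $d\ge3$ the order $t^{2/3}$ is attained by $s(x):=s_0(x_1/x_3,x_2/x_3)$. Together with the cylinder $s_0(x_1,x_2)$, this shows that neither of the gaps in parts 1 and 3 can be widened for $d\geq3$.

The classification is also visible in finite samples. Let $f_{T,0}$ be the hard margin solution, that is, the element of minimal norm with $\mathcal R_{l,T}(f)=0$. The margin of $T$ is $1/\|f_{T,0}\|_H$. We set $a(0):=0$.

**Theorem 2.** *For all large $n$ the following hold.*

1. *For all $\lambda\ge0$ we have $\mathbb E\,\mathcal R_P(f_{T,\lambda})\le8a(\lambda)+C(\log n)^{2d+2}/n$.*
2. *With probability at least $1-3/n$, the order of $\log\|f_{T,0}\|_H$ is as in the table below. The lower bound in the second row holds for every $s$ that is not polynomial.*
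3. *If $s$ has a corner and $\alpha>0$, then with probability at least $1-e^{-cn}$ we have $\mathcal R_P(f_{T,\lambda})\ge n^{-C_\alpha/\log\log n}$ for all $\lambda\in[n^{-\alpha},1]$.*

| $s$ | $A(t)$ | $\log\lVert f_{T,0}\rVert_H$ |
|---|---|---|
| polynomial | $t$ | $\log n$ |
| locally Nash, not polynomial | $t/\sqrt{\log t}$ | $\log n\,\sqrt{\log\log n}$ |
| Example 2 | $t^{2/3}$ | $(\log n)^{3/2}$ |
| with a corner | $\sqrt t$ | $(\log n)^2$ |

*Remark 1.* Our distributions have margin-noise exponent $1$. For this exponent the bounds for Gaussian SVMs with tuned width in [4–Ch. 8] and [5] give essentially $n^{-1/(d+1)}$. Theorem 2 gives essentially $n^{-1}$, for any fixed width and $\lambda=0$. Such a rate is classical for empirical risk minimization over semialgebraic sets of known complexity, but the SVM needs no such knowledge.

*Remark 2.* Our constructions start from Newman's rational approximation of the sign function [8]. It was used for intersections of halfspaces in [9], and with weight bounds and polynomial kernels in [10]. The general bound $A(t)\succeq\sqrt t$ is an adaptation of that argument. Sherstov [11] showed that the method gives the optimal *degree* for conjunctions, and trade-offs between degree and weight are known on the Boolean cube [12].

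Condition (2) is modelled on the four-element fans of real algebra, and the qualitative obstructions in Lemma 2 are familiar there [7]. Arguments with one dominant monomial are standard for amoebas [13]. The covering estimate in Section 5 is also known (see [14, 15]).

The main new steps are the trade-off between degree and height in Proposition 1, which applies to every non-polynomial $s$, and the constructions in Proposition 3(b),(c) that attain the resulting bounds.

*Remark 3.* For $d\ge3$ we do not know which further orders between $t^{2/3}$ and $t/\sqrt{\log t}$ occur. We also do not know whether, for non-polynomial $s$ without corners, $\lambda_n=n^{-\alpha}$ can give a polynomial rate for the classification risk.

## 3 Prerequisites

We write $|B|$ for the volume of a set $B$. A real polynomial $p$ has *type* $(N,W)$, where $N\ge1$ and $W\ge0$, if $\deg p\le N$ and $\sup_X|p|\le e^W$. We use five known facts.

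**(F1)** Let $g\not\equiv0$ be analytic on a connected neighbourhood of a compact set $K\subset\mathbb R^d$. Then $|\{x\in K:|g(x)|\le\delta\}|\le C\delta^\gamma$ for some $\gamma>0$. This is a standard consequence of Weierstrass preparation.

**(F2)** For $\theta>0$ and compact $K\subset\mathbb C^d$ there is a $C$ such that $\sup_K|p|\le e^{C\deg p}\sup_B|p|$ for all polynomials $p$ and all $B\subset X$ with $|B|\ge\theta$. This combines the Remez inequality [17] with the Bernstein–Walsh inequality.

**(F3)** Let $V\subset\mathbb C^d$ be an irreducible algebraic variety and let $K,K'\subset V$ be compact, with $K$ not pluripolar in $V$. Then $\sup_{K'}|p|\le e^{C\deg p}\sup_K|p|$ for all polynomials $p$ (Sadullaev [18]). A real ball in a holomorphic chart of $V$ is not pluripolar.

**(F4)** Every Nash germ at $x_0$ has the form $\Gamma_1(x,w_1(x))/\Gamma_2(x,w_1(x))$, with real polynomials $\Gamma_i$ and a denominator that is non-zero at $x_0$. Here $w_1$ is a real analytic root of a monic polynomial $\Phi\in\mathbb R[x][w]$, and this root is simple at $x_0$. Indeed, Nash germs form the henselization of the local ring at $x_0$ [19–Ch. 8], which is a limit of localized standard étale algebras [20].

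**(F5)** Given finitely many non-zero polynomials, there are a nonsingular real algebraic set $\mathcal M\subset\mathbb R^m$ and a proper regular birational map $\pi:\mathcal M\to\mathbb R^d$ with the following properties. The map is an isomorphism away from the zeros of the polynomials. Every point of $\mathcal M$ is the origin of regular local coordinates in which each polynomial, composed with $\pi$, is a monomial times a non-vanishing function (Hironaka [21]; see [19–Ch. 3] for the embedding in $\mathbb R^m$).

The first lemma translates between $H$ and polynomials.

**Lemma 1.** *(a) If $p$ has type $(N,W)$ with $N\ge2$, there is an $f\in H$ with $\log\|f\|_H\le W+CN\log N$ and $\mathcal R_{l,P}(f)\le C\mathcal R_{l,P}(p)$.*

*(b) Every $f\in H$ extends to an entire function with $|f(z)|\le\|f\|_He^{2\sigma^2|z|^2}$. Fix a compact set $K\subset\mathbb C^d$. If $t$ is large and $\|f\|_H\le e^t$, then the Taylor polynomial $p$ of $f$ of degree $\lceil Ct/\log t\rceil$ satisfies $|f-p|\le e^{-t}$ on $K$.*

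*Proof.* By [16], the functions $\sqrt{(2\sigma^2)^{|\nu|}/\nu!}\;x^\nu e^{-\sigma^2|x|^2}$ form an orthonormal basis of $H$.

For (a) take $f:=e^{\sigma^2(1-|x|^2)}p$. By (F2) and Cauchy's estimate the coefficients of $p$ are at most $e^{W+CN}$ in modulus, which gives the norm bound. The risk bound follows from $1-bz\le b(1-z)$ for $b\ge1$.

In (b) the growth bound is the Cauchy–Schwarz inequality. By Cauchy's estimate on the ball of radius $\sqrt t$, the homogeneous part of $f$ of degree $j$ is at most $e^{(1+2\sigma^2)t}t^{-j/4}$ on $K$. It remains to sum over $j>Ct/\log t$. □

We say that $s$ is *locally rational after blowing up* if there are a rational map $\xi$ from $\mathbb R^d$ to some $\mathbb R^m$ and a compact set $Z\subset\mathbb R^m$ with two properties:

- $\xi(x)\in Z$ for almost all $x\in X$;
- every point of $Z$ is the centre of a ball $B$ such that $s=\operatorname{sign}h$ a.e. on $X\cap\xi^{-1}(B)$, for some rational function $h\ne0$.

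The following lemma is proved in the appendix.

**Lemma 2.** *(a) If $s$ is not polynomial, then after a rotation there are an irreducible complex algebraic hypersurface $V$, a number $r_0>0$, and real subsets $K_0,K_1$ of its regular part with the following properties. Each $K_i$ is an analytic graph over a closed ball in $\mathbb R^{d-1}$. With $\mathbf e:=(0,\dots,0,1)$, the points $u\pm r\mathbf e$ lie in $X$ for $u\in K_i$ and $0<r\le r_0$, and*
$$s(u+r\mathbf e)\,s(u-r\mathbf e)=\begin{cases}-1,&u\in K_0,\\ \phantom{-}1,&u\in K_1.\end{cases}\tag{3}$$

*(b) If $s$ has no corner, it is locally rational after blowing up.*

*(c) If $d=2$ and $s$ has no corner, it is locally Nash.*

## 4 Proof of Theorem 1

Let $\omega$ be one of the four orders in the table. We consider the following statements, each for all large $t$.

- $(\mathrm U_\omega)$: Some $f$ with $\|f\|_H\le e^t$ satisfies $\mathcal R_{l,P}(f)\le e^{-c\omega(t)}$.
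- $(\mathrm L_\omega)$: Every $f$ with $\|f\|_H\le e^t$ satisfies $|\{x\in X:sf<1\}|\ge e^{-C\omega(t)}$.

The first gives $a(e^{-t})\le e^{-t/2}+e^{-c\omega(t/4)}$, and hence $A\succeq\omega$. The second gives $A\preceq\omega$, since $\|2f_{P,\lambda}\|_H\le2\lambda^{-1/2}$ and $a(\lambda)\ge\frac12P_X(2sf_{P,\lambda}<1)$.

The case $\omega(t)=t$ is easy. If $s=\operatorname{sign}g$, we obtain $(\mathrm U_t)$ by applying (F1) and Lemma 1(a) to large multiples of $g$. Moreover, $(\mathrm L_t)$ always holds. Indeed, a function without zeros in $X$ is wrong on a whole class. If $f$ has a zero, then $|f|<1$ within distance $ce^{-t}$ of it, because $f$ is $Ce^t$-Lipschitz.

We begin the other cases with the lower bounds. The first is a trade-off between degree and height.

**Proposition 1.** *Let $s$ be not polynomial. If $p$ has type $(N,W)$ and $|\{x\in X:sp<1\}|\le e^{-L}$ with $L\geq0$, then*
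$$L^2\le CN(W+N).$$

*Proof.* Take $K_0,K_1$ from Lemma 2(a), and measure their subsets by the volume of the projection to $\mathbb R^{d-1}$.

Let $q$ be a polynomial of degree at most $N$ and put $m:=\sup_{K_0\cup K_1}|q|$. By (F3), $|q|\ge e^{-CN}m$ at some point of each $K_i$. By (F3) and Cauchy's estimate, $q$ is $e^{CN}m$-Lipschitz on $K_i$. Hence there is a constant $C_0$ such that, for both $i$,
$$|q|\ge e^{-C_0N}m\quad\text{on a subset of $K_i$ of measure at least }e^{-C_0N}.\tag{4}$$

We may assume that $L/N$ exceeds any given constant, since otherwise there is nothing to prove. Write
$$p(u+r\mathbf e)=\sum_{k\le N}q_k(u)r^k,\qquad m_k:=\sup_{K_0\cup K_1}|q_k|,\qquad\varphi(\tau):=\max_k(\log m_k-k\tau).$$
The function $\varphi$ is convex, non-increasing and piecewise affine with integer slopes. By (F2), $\varphi(0)\le W+CN$.

Call $\tau\in[L/4,L/2]$ *good* if, in each $K_i$, the set of $u$ for which $sp<1$ at one of the points $u\pm e^{-\tau}\mathbf e$ has measure less than $e^{-L/4}$. By Fubini's theorem and $e^{-\tau}\ge e^{-L/2}$, the other $\tau$ have total length at most $2e^{-L/4}<1$.

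For good $\tau$ we have $|p(u+e^{-\tau}\mathbf e)|\ge1$ for some $u$. Therefore $\varphi(L/4)\ge\varphi(\tau)\ge-\log(N+1)$. By convexity, the slopes of $\varphi$ on $[L/4,L/2]$ have modulus at most
$$\kappa:=\frac{\varphi(0)-\varphi(L/4)}{L/4}\le\frac{C(W+N)}L.$$
So there is a $k$ such that $\varphi(\tau)=\log m_k-k\tau$ on a subinterval of length $L/(4\kappa+4)$.

Put $D:=C_0N+2$, and suppose that this length is at least $2D+1$. Choose a good $\tau$ in the central unit interval and let $r:=e^{-\tau}$. The index $k$ is still maximal at $\tau\pm D$, so $m_jr^j\le e^{-D|j-k|}m_kr^k$ for all $j$. Thus
$$\sum_{j\ne k}m_jr^j<e^{-C_0N}m_kr^k.$$
By (4), $p(u\pm r\mathbf e)$ has the sign of $(\pm1)^kq_k(u)$ on a subset of each $K_i$ of measure at least $e^{-C_0N}\ge e^{-L/4}$. Since $\tau$ is good, each of these subsets contains a $u$ for which both signs agree with $s$. Now (3) shows that $k$ is both odd and even, a contradiction.

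Hence $L\le CN(\kappa+1)$. This gives $L^2\le CN(W+N)+CNL$, and the assertion follows. □

Let $\|f\|_H\le e^t$, and let $p$ be its Taylor polynomial from Lemma 1(b). Then $2p$ has type $(Ct/\log t,2t)$, and $\{2sp<1\}\subset\{sf<1\}$. So Proposition 1 gives $(\mathrm L_{t/\sqrt{\log t}})$ for every non-polynomial $s$.

The same proposition gives $(\mathrm L_{t^{2/3}})$ for Example 2. This $s$ is not polynomial, since by Fubini's theorem $s_0$ would otherwise be polynomial on the disc. It also satisfies $s(rx)=s(x)$ for $r>0$. Suppose that $|\{sf<1\}|\le e^{-L}$ with $t^{2/3}\le L\le t$, and put $r:=e^{-L/(2d)}$. Then $s(x)f(rx)\ge1$ outside a subset of $X$ of volume at most $e^{-L/2}$.

The homogeneous part of $f(r\,\cdot)$ of degree $j$ is at most $Ce^tr^j$ on $X$. Its Taylor polynomial of degree $\lceil Ct/L\rceil$ is therefore within $1/2$ of it. Applying Proposition 1 to twice this polynomial yields $L^2\le C(t/L)\,t$, that is, $L\le Ct^{2/3}$. In particular $L=t$ is impossible for large $t$, and hence so is $L>t$.

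For corners we need a version of the argument in two variables.

**Lemma 3.** *Let $F\not\equiv0$ be holomorphic near the closed unit bidisc, with real Taylor coefficients. Let $M(r)$ be its maximum modulus on the bidisc of radius $r$. Suppose that $L$ is large and that the set of $z\in(0,1)^2$ with $\prod F(\pm z_1,\pm z_2)>0$ has area at most $e^{-2L}$. Then*
$$M(e^{-L-1})\le3e^{-L^2/50}M(1).$$

*Proof.* Write $F=\sum c_\nu z^\nu$ and put
$$\varphi(\tau):=\max_\nu(\log|c_\nu|-\nu\cdot\tau),\qquad\Delta:=\varphi(0,0)-\varphi(L,L).$$
An index $\nu$ that is maximal at a point of the square $[L/2,L]^2$ satisfies $|\nu|\le2\Delta/L$. So $\varphi$ has at most $2\Delta/L$ kinks on each horizontal or vertical segment across this square. On each such segment, remove the points within distance $3$ of a kink or an endpoint. The total area removed is at most $12\Delta+6L$.

At a remaining point $\tau$, a maximal index $\nu$ is still maximal at $\tau\pm(3,0)$ and $\tau\pm(0,3)$. Hence, for all $\mu$,
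$$|c_\mu|e^{-\mu\cdot\tau}\le e^{-3\|\mu-\nu\|_\infty}|c_\nu|e^{-\nu\cdot\tau}.$$
As $\sum_{m\ge1}8me^{-3m}<1$, the four values $F(\pm e^{-\tau_1},\pm e^{-\tau_2})$ have the signs of a single monomial. Their product is therefore positive.

By assumption, the points $\tau$ of the square with a positive product have area at most $1$. Thus $L^2/4\le12\Delta+6L+1$, and so $\Delta\ge L^2/50$. Finally, $e^{\varphi(0,0)}\le M(1)$ and $M(e^{-L-1})\le(1-e^{-1})^{-2}e^{\varphi(L,L)}$. □

**Proposition 2.** *If $s$ has a corner, then $(\mathrm L_{\sqrt t})$ holds. Moreover, for fixed $c_0>0$ and large $t$, every $f$ with $\|f\|_H\le e^t$ and $\sup_X|f|\ge c_0$ satisfies*
$$\mathcal R_P(f)\ge e^{-Ct/\log t}.$$

*Proof.* After rescaling, $\psi$ is holomorphic near the closed unit polydisc, maps the cube $[-1,1]^d$ into $X$, and satisfies (2) a.e. on this cube. We restrict $\psi$ to the cube.

Two points with the same image, at which the Jacobian has modulus at least $\delta$, are at least $c\delta$ apart by Taylor's formula. So a fibre contains at most $C\delta^{-d}$ such points. The area formula and (F1) now give $|\psi^{-1}(B)|\le C\delta^\gamma+C\delta^{-d-1}|B|$. Optimizing in $\delta$ yields a $\gamma'>0$ with
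$$|\psi^{-1}(B)|\le C|B|^{\gamma'}.\tag{5}$$

Let $B:=\{sf<1\}$ for the first assertion and $B:=\{sf\le0\}$ for the second. Note that the zeros of $f\ne0$ form a null set. Suppose that $|\psi^{-1}(B)|\le e^{-4L}$ with $L$ large. By (5) it suffices to show $L\preceq\sqrt t$ and $L\preceq t/\log t$, respectively.

Call $z'=(z_3,\dots,z_d)$ *admissible* if (2) holds a.e. on the slice through $z'$ and $\psi^{-1}(B)$ meets this slice in area at most $e^{-3L}$. The other $z'$ have volume at most $e^{-L}$. For $d=2$ there is just one slice, and it is admissible. For admissible $z'$, Lemma 3 applies to $F:=f\circ\psi(\cdot,\cdot,z')$.

In the first case, the square $[-e^{-L-1},e^{-L-1}]^2$ has area greater than $e^{-3L}$, and so $M(e^{-L-1})\ge1$. Since $M(1)\le Ce^t$, we obtain $L^2\preceq t$.

In the second case, let $m:=\sup_X|f|$. Take the Taylor polynomial $p$ of degree $N\sim t/\log t$ that is within $e^{-t}$ of $f$ on $X$ and on the image of the polydisc. Then (F2) gives $M(1)\le e^{CN}m$ on every slice.

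By (5), the image under $\psi$ of $\{z\in[-1/e,1/e]^d:z'\text{ admissible}\}$ has volume at least $c$. Applying (F2) to this image, and using $N=o(t)$ and $m\ge c_0$, we find an admissible slice with $M(1/e)\ge e^{-CN}m$. On this slice, Hadamard's three circles theorem gives
$$\frac{M(e^{-L-1})}{M(1)}\ge\Big(\frac{M(1/e)}{M(1)}\Big)^{L+1}\ge e^{-CN(L+1)}.$$
Lemma 3 now shows $L\preceq N$. □

We turn to the upper bounds. A polynomial that is wrong only on a tiny set can still have a huge hinge risk. The next lemma removes this difficulty.

**Lemma 4.** *Fix a polynomial $g\ne0$ with $|g|\le1$ on $X$. Let $N\geq2$ and $1\le L\le W\le CNL$. Suppose that $p_0$ has type $(N,W)$ and that $sp_0\ge e^{-W}$ a.e. on $X\cap\{|g|\ge e^{-L}\}$. Then there is an $f\in H$ with*
$$\log\|f\|_H\le C(W+N\log N)\qquad\text{and}\qquad\mathcal R_{l,P}(f)\le Ce^{-cL}.$$

*Proof.* Let $m:=\lceil2W/L\rceil$ and $p:=e^{W+mL}g^{2m}p_0$. This polynomial has type $(CN,5W)$. Almost everywhere on $X$ we have

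- $sp\ge1$ if $|g|\ge e^{-L/2}$,
- $sp\ge0$ if $|g|\ge e^{-L}$,
- $|p|\le e^{2W-mL}\le1$ if $|g|<e^{-L}$.

Hence $\mathcal R_{l,P}(p)\le2P_X(|g|<e^{-L/2})$. Now use (F1) and Lemma 1(a). □

The following lemma glues local approximations of the sign, even if they are very crude.

**Lemma 5.** *Let $Z\subset\mathbb R^m$ be compact, and let $B_j$ be finitely many open balls whose concentric balls of half the radius cover $Z$. Given $C_0$, there are quadratic polynomials $b_j$ and an integer $C_1$ with the following property. Let $N\ge1$ be an integer, let $\zeta\in Z$, and let real numbers $|\rho_j|\le e^{C_0N}$ satisfy $\rho_j\ge e^{-C_0N}$ whenever $\zeta\in B_j$. Then*
$$\sum_jb_j(\zeta)^{C_1N}\rho_j\ge\tfrac12e^{-C_0N}.$$

*Proof.* If $B_j$ has centre $\zeta_j$ and radius $r_j$, put $b_j(\zeta):=(R-|\zeta-\zeta_j|^2)/(R-r_j^2/4)$ with $R$ large. On $Z$ we have $b_j\ge0$. Moreover, $b_j\ge1$ on the smaller ball, and $b_j\le\theta<1$ outside $B_j$. So the terms with $\zeta\in B_j$ are non-negative, and one of them is at least $e^{-C_0N}$. Every other term has modulus at most $\theta^{C_1N}e^{C_0N}$. It remains to choose $C_1$ large. □

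For integers $k,N\ge1$ let $\delta_\nu:=e^{-\nu N}$, $0\le\nu\le k$. For $z\in\mathbb C$ and $0\le v\le1$ we define
$$Q_v(z):=\prod_\nu(z^2+v\delta_\nu^2),\qquad E(z):=\prod_\nu(|z|^2+\delta_\nu^2),\qquad S(z):=\sum_\nu\delta_\nu z\prod_{\mu\ne\nu}(z^2+\delta_\mu^2).$$
We have $E=Q_1$ on $\mathbb R$, $E\ge e^{-2k^2N}$ everywhere, and $E\le e^{Ck}$ on bounded sets. Furthermore,
$$\begin{aligned}|S(z)|&\le4E(z)&&\text{for }z\in\mathbb C,\\ \operatorname{sign}(z)S(z)&\ge\tfrac12e^{-N}E(z)&&\text{for real $z$ with }e^{-kN}\le|z|\le1.\end{aligned}\tag{6}$$
The first estimate follows by summing $\min\{\delta_\nu/|z|,|z|/\delta_\nu\}$ over $\nu$. For the second, keep only a term with $\delta_\nu\le|z|\le e^N\delta_\nu$.

**Proposition 3.** *(a) $(\mathrm U_{\sqrt t})$ always holds.*

*(b) If $s$ is locally rational after blowing up, then $(\mathrm U_{t^{2/3}})$ holds.*

*(c) If $s$ is locally Nash, then $(\mathrm U_{t/\sqrt{\log t}})$ holds.*

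*Proof.* (a) Normalize the polynomials in (1) so that $|g_j|\le1$ on $X$, and put $g:=\prod g_j$. Take $N=1$ in (6) and let $\rho:=S/Q_1$. By the Weierstrass theorem there is a polynomial $\Psi$, independent of $k$, such that
$$\vartheta(\operatorname{sign}v_1,\dots,\operatorname{sign}v_J)\,\Psi(v)\ge1\qquad\text{whenever all }|v_j|\in[1/(2e),4].$$
The polynomial
$$p_0:=\Psi\big(\rho(g_1),\dots,\rho(g_J)\big)\prod_jQ_1(g_j)^{\deg\Psi}$$
has type $(Ck,Ck)$, and $sp_0\ge e^{-Ck^2}$ where $|g|\ge e^{-k}$. Lemma 4 gives $\log\|f\|_H\preceq k^2$ and $\mathcal R_{l,P}(f)\le Ce^{-ck}$.

(b) Choose finitely many balls $B_j$ as in Lemma 5, with rational functions $h_j$ that represent $s$ on their preimages. Replacing $h_j$ by $h_j/(1+h_j^2)$, we may assume $|h_j|\le1$.

Let $g$ be a small multiple of the product of the numerators and denominators of the $h_j$ and the denominators of $\xi$. Then $gh_j$ and $g\xi$ are polynomial, and $|g|\le|h_j|$ a.e. on $X$. Take $k=N$ and put
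$$\rho_j:=\frac{S(h_j)}{Q_1(h_j)},\qquad p_0:=g^{2C_1N}\prod_j\big(g^{2k+2}Q_1(h_j)\big)\cdot\sum_jb_j(\xi)^{C_1N}\rho_j.$$
This is a polynomial of type $(CN,CN)$. By (6) and Lemma 5, applied to the numbers $s(x)\rho_j(x)$, we have $sp_0\ge e^{-CN^3}$ a.e. where $|g|\ge e^{-N^2}$. Lemma 4 gives $\log\|f\|_H\preceq N^3$ and $\mathcal R_{l,P}(f)\le Ce^{-cN^2}$.

(c) Let $k\le N$, and let $s=\operatorname{sign}h$ near $x_0\in X$. The difficulty is that $S(h)$ need not be a polynomial. We therefore sum over all algebraic conjugates of $h$ and damp the unwanted ones.

By (F4), after multiplying $h$ by a positive function, we may assume that $h=\Gamma(x,w_1(x))$ for a polynomial $\Gamma$, and that $|h|\le1$ near $x_0$. For arbitrary $x\in X$, let $w_1,\dots,w_r$ be the complex roots of $\Phi(x,\cdot)$, with $w_1$ the distinguished root when $x$ is near $x_0$. Put $h_i:=\Gamma(x,w_i)$. Since $\Phi$ is monic, all these numbers are bounded on $X$.

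For $j\le r$ define
$$I(z_1,\dots,z_j):=\int_0^1\prod_iQ_v(z_i)\,dv,$$
so that $|I|\le\prod E(z_i)$. If the tuple is invariant under complex conjugation, the integrand is non-negative. In that case Jensen's inequality and the elementary bound $\int_0^1\log|\zeta+v|\,dv\ge\log(1+|\zeta|)-3$, valid for all $\zeta\in\mathbb C$, give
$$I(z_1,\dots,z_j)\ge e^{-6rk}\prod_iE(z_i).\tag{7}$$

Let $\chi$ be a real polynomial that equals $2$ at $w_1(x_0)$ and vanishes at the other roots of $\Phi(x_0,\cdot)$. There is a ball $U$ about $x_0$, independent of $k$ and $N$, on which $\chi(w_1)\ge1$ and $|\chi(w_i)|\le\theta:=e^{-6r-1}/(16r)$ for $i\ge2$. Define
$$D:=I(h_1,\dots,h_r),\qquad F:=\sum_{i=1}^r\chi(w_i)^N\,S(h_i)\,I\big((h_j)_{j\ne i}\big).$$
Both expressions are symmetric polynomials in the roots. They are therefore real polynomials in $x$, of degree at most $CN$. By (6) and (7),
$$e^{-Ck^2N}\le D\le e^{Ck}\qquad\text{and}\qquad|F|\le e^{CN}D\qquad\text{on }X.$$
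On $U$ the tuple $(h_2,\dots,h_r)$ is also invariant under conjugation. So a.e. on $U\cap X\cap\{|h|\ge e^{-kN}\}$ we have
$$sF\ge\big(\tfrac12e^{-N-6rk}-4r\theta^N\big)\prod_iE(h_i)\ge\tfrac14e^{-(6r+1)N}D.$$
In addition, $h\not\equiv0$ satisfies an equation $\sum_iq_i(x)h^i=0$ with polynomials $q_i$ and $q_0\ne0$. Hence $|q_0|\le C|h|$ on $U$.

Now choose finitely many such balls $U_j$ as in Lemma 5, with $Z=X$, and denote their polynomials by $F_j$ and $D_j$. Let $g$ be a small multiple of the product of their polynomials $q_0$. Then
$$p_0:=\prod_jD_j\cdot\sum_jb_j^{C_1N}\frac{F_j}{D_j}$$
is a polynomial of type $(CN,CN)$. By Lemma 5, $sp_0\ge e^{-Ck^2N}$ a.e. where $|g|\ge e^{-kN}$. Lemma 4 gives
$$\log\|f\|_H\preceq k^2N+N\log N\qquad\text{and}\qquad\mathcal R_{l,P}(f)\le Ce^{-ckN}.$$
The choice $N:=\lfloor ct/\log t\rfloor$ and $k:=\lceil\sqrt{\log N}\rceil$ proves the assertion. □

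*Proof (of Theorem 1).* Part 1 follows from the case $\omega(t)=t$ and the first consequence of Proposition 1. Adding Proposition 3(c) gives part 2. Part 3 follows from Proposition 2, Proposition 3(a),(b) and Lemma 2(b). The first statement of part 4 is Lemma 2(c).

For Example 2 we have already proved $(\mathrm L_{t^{2/3}})$. Put $\bar x:=(x_1,x_2,x_3)$ and $\xi(x):=\bar x\bar x^\top/|\bar x|^2$. The range $Z$ of $\xi$ is a copy of the real projective plane. Near a point of the compact region bounded by the oval, $s$ is the sign of $G(x_1/x_3,x_2/x_3)$. Near every other point of $Z$ it equals $-1$. Hence Proposition 3(b) applies. □

## 5 Proof of Theorem 2

The function $a(\cdot)$ is continuous and increasing [1–Thm. 3]. Let $\lambda_*$ be the largest $\lambda\le1$ with $a(\lambda)\le n^{-2}$, and put $R:=2\lambda_*^{-1/2}$. By Theorem 1 we have $R\to\infty$ and $\log R\preceq(\log n)^2$. In each row of the table, $\log R$ has the order given in the last column.

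By Lemma 1(b) and a volume argument in the space of Taylor polynomials, the ball $\{\|f\|_H\le R\}$ has a $1/8$-net in the supremum norm whose cardinality has logarithm at most $C(\log R)^{d+1}$. If $f'$ is a net point within $1/8$ of $f$, then
$$\mathbf 1_{\{yf<1/2\}}\le\mathbf 1_{\{yf'<5/8\}}\le4\,l(y,f).$$
By Chernoff's bound, the probability of a fixed event exceeds twice its empirical frequency plus $8u/n$ with probability at most $e^{-u}$. A union bound shows that, with probability at least $1-1/n$,
$$P(yf<1/2)\le8\mathcal R_{l,T}(f)+C\frac{(\log n)^{2d+2}}n\qquad\text{for all }\|f\|_H\le R.\tag{8}$$

*Part 1.* If $\lambda\ge\lambda_*$, then $\|f_{T,\lambda}\|_H\le R$. Comparison with $f_{P,\lambda}$ gives $\mathbb E\,\mathcal R_{l,T}(f_{T,\lambda})\le a(\lambda)$, and (8) yields the claim.

Now let $0\le\lambda<\lambda_*$ and put $f_0:=2f_{P,\lambda_*}$. Since $P(yf_0<1)\le2n^{-2}$, we have $\mathcal R_{l,T}(f_0)=0$ with probability at least $1-2/n$. On this event,
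$$\|f_{T,\lambda}\|_H\le\|f_0\|_H\le R\qquad\text{and}\qquad\mathcal R_{l,T}(f_{T,\lambda})\le\lambda\|f_0\|_H^2\le4n^{-2}.$$
Again (8) yields the claim.

*Part 2.* With probability at least $1-3/n$ we have both (8) and $\|f_{T,0}\|_H\le R$. The latter is the upper bound. By (8), $|\{2sf_{T,0}<1\}|\le n^{-1/2}$ for large $n$. The statement $(\mathrm L_\omega)$ for the row in question then gives $\omega(\log\|2f_{T,0}\|_H)\succeq\log n$, which is the lower bound.

*Part 3.* Some $f\in H$ has $\mathcal R_{l,P}(f)<1$. By convexity, a small multiple $f_1$ of it satisfies $\|f_1\|_H^2+\mathcal R_{l,P}(f_1)\le1-2c_0$ for some $c_0>0$. By Hoeffding's inequality, with probability at least $1-e^{-cn}$ we have, for all $0<\lambda\le1$,
$$1-\sup_X|f_{T,\lambda}|\le\mathcal R_{l,T}(f_{T,\lambda})\le\|f_1\|_H^2+\mathcal R_{l,T}(f_1)\le1-c_0.$$
For $\lambda\ge n^{-\alpha}$ we also have $\|f_{T,\lambda}\|_H\le n^{\alpha/2}$. Proposition 2 with $t=\frac\alpha2\log n$ completes the proof. □

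## Appendix

*Proof (of Lemma 2).* Let $G_1,\dots,G_r$ be the distinct irreducible real factors of $g_1\cdots g_J$, and let $\Sigma$ be the union of their real zero sets. Then $s$ is locally constant on $X\setminus\Sigma$.

(a) Call a point of $\Sigma\cap\operatorname{int}X$ *regular* if exactly one $G_i$ vanishes there and its gradient does not. The other points of $\Sigma\cap\operatorname{int}X$ form a semialgebraic set of dimension at most $d-2$, whose removal leaves $\operatorname{int}X$ connected. Call a regular point *odd* if $s$ differs on the two sides of $\Sigma$, and *even* otherwise.

Suppose that no $G_i$ vanishes at both an odd and an even point. Let $g$ be the product of those $G_i$ that vanish at an odd point. Then $s\operatorname{sign}g$ agrees on the two sides of every regular point. It is therefore a.e. constant, and $s$ is polynomial.

So if $s$ is not polynomial, some $G_i$ has an odd zero and an even zero. This $G_i$ is irreducible over $\mathbb C$. Otherwise it would be a constant times a product of two conjugate factors, and all its real zeros would be singular. Rotate so that $\partial_dG_i\ne0$ at both points, and let $K_0,K_1$ be small pieces of the zero set around them.

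(b) Apply (F5) to $1-|x|^2,g_1,\dots,g_J$ and put $\xi:=\pi^{-1}$. Let $Z$ be the closure of $\pi^{-1}(\operatorname{int}X)$. It is compact because $\pi$ is proper.

Fix a point of $Z$ and a small coordinate cube $|y_i|<\delta$ about it. Index the open orthants by the multiplicative group $\{\pm1\}^d$. Since $(1-|x|^2)\circ\pi$ has the sign of a monomial or of its negative, the orthants mapped into $X$ form a coset $e\Lambda$ of a subgroup $\Lambda$. On each of these orthants $s\circ\pi$ has a constant value, denoted by $\bar s$. We claim that
$$\bar s(e)\,\bar s(ee')\,\bar s(ee'')\,\bar s(ee'e'')=1\qquad\text{for all }e',e''\in\Lambda.\tag{9}$$

If this fails, then $e'$ and $e''$ generate a group of order four. Write $e'_i=(-1)^{a_i}$ and $e''_i=(-1)^{b_i}$ with $a_i,b_i\in\{0,1\}$. After changing generators and permuting coordinates, we have $(a_1,b_1)=(1,0)$ and $(a_2,b_2)=(0,1)$. Compose $\pi$ with the map
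$$y_1=e_1z_1,\qquad y_2=e_2z_2,\qquad y_i=e_iz_1^{a_i}z_2^{b_i}(\delta/2+z_i)\quad(i\ge3).$$
The result is a corner, contrary to the assumption.

By (9), the map $e'\mapsto\bar s(e)\bar s(ee')$ is a character of $\Lambda$, and it extends to a character of $\{\pm1\}^d$. Hence, on the orthants in $e\Lambda$, the function $s\circ\pi$ is the sign of plus or minus a product of coordinates. Composing this product with $\xi$ gives the required rational function.

(c) Move the given point of $X$ to the origin. Choose coordinates $(u,v)$ such that no $G_i$ vanishes identically on $u=0$. By Puiseux's theorem, $\Sigma\setminus\{0\}$ is, near $0$, a finite disjoint union of injectively parametrized branches
$$\gamma_j(z)=(\pm z^{m_j},\phi_j(z)),\qquad z\ne0,$$
with $\phi_j$ real analytic and $m_j$ minimal. Apart from the origin, the $j$-th branch is the real zero set of the Nash germ
$$h_j(u,v):=\prod_{z\in\mathbb C:\ \pm z^{m_j}=u}\big(v-\phi_j(z)\big).$$
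Its roots in $v$ are simple for $u\ne0$, so $h_j$ changes sign across both halves $z>0$ and $z<0$ of the branch.

Near $0$, each half either lies in $\operatorname{int}X$ or misses it. In the former case call it odd or even, as in (a).

Suppose that some branch has an odd half and an even half. The vertical distance from $\gamma_j(z)$ to the rest of $\Sigma$ and to $\partial X$ is at least $c|z|^b$ for some integer $b$. So $\psi(z_1,z_2):=\gamma_j(z_1)+(0,z_1^bz_2)$ is a corner, which is excluded.

Now let $h$ be the product of those $h_j$ whose branch has an odd half. Then $s\operatorname{sign}h$ agrees on the two sides of every half-branch in $\operatorname{int}X$. The intersection of $\operatorname{int}X$ with a small punctured disc about $0$ is connected. Hence $s$ is a.e. equal there to the sign of one of the Nash functions $\pm h$. □
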